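# Round-Robin Elimination: A Short Proof of Square-Root Regret for Finite-Action Contextual Packaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Johnson model packaging decisions as a contextual bandit with $K$ ordered actions, i.i.d. scalar contexts, and bounded penalties whose means have decreasing differences. Their main theorem gives regret $\widetilde O(\sqrt T)$ for fixed $K$, without any continuity assumption, and an $\Omega(\sqrt T)$ lower bound. We give a short, self-contained proof in the same model. The upper bound follows from a Chernoff bound for intervals and a partition of the contexts into at most $3K$ cells. It gives regret $O(K\sqrt{T\log T})$ for a deterministic polynomial-time algorithm that revises its active sets at most $\log_2T$ times. The same partition gives a short analysis of their restarting algorithm.

*Key words:* contextual bandits; decreasing differences; successive elimination

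## 1. Introduction

A shipper must decide how much insulation to put in each box. Stronger packaging costs more, and its benefit grows with the difficulty of the journey. Gong and Johnson, henceforth GJ, show in their Theorem 1 that this ordering suffices for square-root regret when the menu is finite and contexts are i.i.d. Their algorithm keeps an interval of contexts for each action and shortens it when that action loses a comparison.

Their analysis has five lemmas. It controls importance-weighted estimates with a four-dimensional Dvoretzky–Kiefer–Wolfowitz inequality and cuts each losing interval at a balanced midpoint. It then bounds the random waiting time for an elimination and shows that a potential contracts from epoch to epoch.

### 1.1. Contributions

Two observations replace these steps.

1. **Offer the actions in a fixed rotation.** Active intervals only shrink. Wherever an action is still active, every earlier offer of it was therefore accepted. Each statistic we need is thus a plain i.i.d. sum whose definition does not involve the learner's decisions.
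2. **Count endpoints.** The active intervals and the optimal policy have fewer than $3K$ breakpoints in total. On each resulting cell, the action played has survived a test against the optimal action. Summing over the cells bounds the regret of a round directly, so we never measure the progress made by an elimination.

The resulting algorithm keeps the advantages that GJ claim for theirs: polynomial time and space, infrequent updates, and a certificate for each elimination. Theorem 2 also treats their own elimination rule.

The text of GJ available to us consists of its appendices. We take the model, the content of their Theorem 1, and their algorithm from Appendices B and E–J, which do not display the theorem's dependence on $K$. Their Lemma 5 allows about $K^2$ epochs of length $\widetilde O(K^6/\varepsilon^2)$ at suboptimality level $\varepsilon$. By our calculation this gives $\widetilde O(K^4\sqrt T)$. Both upper bounds below have a smaller power of $K$.

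### 1.2. Related Literature

Comparing two actions on an interval and discarding the loser on a half-line is GJ's idea. It builds on successive elimination (Even-Dar et al. 2006), where round-robin sampling is standard. Han et al. (2020) propagate eliminations across ordered contexts under richer feedback. Chatterjee and Sen (2021) use elimination with doubling epochs when each mean reward is monotone, a setting whose minimax rate is $T^{2/3}$. Reusing an i.i.d. sample inside a shrinking region is familiar from active learning (Dasgupta et al. 2007).

The rate $\widetilde O(K\sqrt T)$ also follows from general methods, and we do not claim it as new. The shortest such route we know is that of Beygelzimer et al. (2011), applied to monotone policies. It builds a random finite cover, bounds the cover's size and approximation error, and invokes the importance-weighted analysis of an EXP4 algorithm. GJ's Appendix F gives a related reduction under Hölder continuity. This route has exponentially many experts in $K$, so efficiency requires a further argument. It also updates its weights in every round and certifies no eliminations. Agarwal et al. (2014) obtain oracle efficiency and infrequent updates by solving an optimization problem over distributions on policies. Our proof uses no policy class, importance weights, or auxiliary bandit guarantee.

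The probabilistic tools are classical. Lemma 1 combines a square-root tail bound in the style of Okamoto (1958) with quantile bracketing. It is a relative-deviation inequality of Vapnik–Chervonenkis type (see Bartlett and Lugosi 1999). The lower bound uses Le Cam's two-point method (see Tsybakov 2009), as does GJ's. We prove both in full.

## 2. Model and Main Result

There are $K\ge2$ actions, indexed by increasing strength, and a known horizon $T\ge2$. The vectors
$$(x_t,L_t(1),\dots,L_t(K))\in[0,1]\times[0,1]^K$$
are i.i.d. In round $t$, the learner sees the context $x_t$, chooses an action $a_t$, and observes the penalty $L_t(a_t)$. The context distribution $\mu$ is unknown and may have atoms.

Write $\ell_i(x)=\mathbb E[L_t(i)\mid x_t=x]$, and put $\ell_i(J)=\int_J\ell_i\,d\mu$ for an interval $J$. Intervals may be open, closed, half-open, or single points. Let $a^*(x)$ be the smallest minimizer of $i\mapsto\ell_i(x)$, and define
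$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\ell_{a_t}(x_t)-\ell_{a^*(x_t)}(x_t)\big).$$
Let $r_t$ be the conditional expectation of the $t$-th summand given the first $t-1$ rounds.

The only structural condition is decreasing differences, which is GJ's Assumption 2.

**ASSUMPTION 1.** *For $i<j$, the function $\ell_i-\ell_j$ is nondecreasing.*

**THEOREM 1.** *Consider the i.i.d. model above under Assumption 1, and let $\beta=\sqrt2+\sqrt{\log(4T^4)}$.*

*(a) Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le41\beta K\sqrt T=O\big(K\sqrt{T\log T}\big)$$
*both in expectation and with probability at least $1-2/T$. It revises its active sets at most $\log_2T$ times and uses $O(T^2+KT)$ operations and $O(T+K)$ memory.*

*(b) Every algorithm has expected regret at least $3\sqrt T/128$ on some instance, even with GJ's conditional one-sided feedback.*

Section 4 proves part (a), and Appendix B proves part (b).

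## 3. The Algorithm

Each action $i$ has an *active interval* $F_i$, and $S(x)=\{i:x\in F_i\}$ is the set of actions active at $x$. Round $t$ *offers* the action $b_t\in\{1,\dots,K\}$ with $b_t\equiv t\pmod K$. After $n$ cycles of $K$ rounds, define
$$Z_{n,i}(J)=\sum_{s\le nK:\ b_s=i}L_s(i)\,\mathbf 1\{x_s\in J\}.$$
For fixed $J$, this is a sum of $n$ i.i.d. terms, and its mean is $n\ell_i(J)$.

---

**Algorithm 1** Round-Robin Elimination

Start with $F_i=[0,1]$ for all $i$. For $t=1,\dots,T$:

1. **Play.** If $b_t\in S(x_t)$, play $b_t$. Otherwise play $\min S(x_t)$, or action $1$ if $S(x_t)$ is empty.
2. **Update,** if $t=nK$ with $n\in\{1,2,4,\dots\}$. Go once through all ordered pairs $i\ne j$ and all intervals $J=[u,v]$ whose endpoints are contexts at which $i$ or $j$ has been offered. If $J\subseteq F_i\cap F_j$ and
$$\sqrt{Z_{n,i}(J)}-\sqrt{Z_{n,j}(J)}>2\beta,\tag{1}$$
remove $[v,1]$ from $F_i$ when $i<j$, and remove $[0,u]$ from $F_i$ when $i>j$.

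---

Each $F_i$ remains an interval and only shrinks. If $J\subseteq F_i$, every past offer of $i$ at a context in $J$ was accepted, so $Z_{n,i}(J)$ has been observed. Thus the algorithm needs only bandit feedback.

There are at most $\log_2T$ updates. With sorting and prefix sums, the update at time $t=nK$ takes $O(K^2n^2)=O(t^2)$ operations. Each play takes $O(K)$ operations, and the data and intervals occupy $O(T+K)$ memory. This proves the computational claims of Theorem 1.

## 4. Regret Analysis

We use one concentration bound, proved in Appendix A.

**LEMMA 1.** *Let $(X_s,Y_s)_{s\le n}$ be i.i.d. in $[0,1]^2$, let $Z(J)=\sum_sY_s\mathbf 1\{X_s\in J\}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every interval $J$ satisfies*
$$\Big|\sqrt{Z(J)}-\sqrt{\mathbb EZ(J)}\Big|\le\sqrt2+\sqrt{\log(4n^2/\delta)}.$$

Apply it with $\delta=T^{-2}$ to the at most $T$ pairs $(n,i)$ with $nK\le T$. On an event $G$ of probability at least $1-1/T$,
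$$\Big|\sqrt{Z_{n,i}(J)}-\sqrt{n\ell_i(J)}\Big|\le\beta\qquad\text{for all such }n,i\text{ and all }J.\tag{2}$$

The next lemma shows that (1) certifies each elimination.

**LEMMA 2.** *On $G$, an action is removed only at contexts where it is strictly suboptimal. In particular, $a^*(x)\in S(x)$ at all times.*

*Proof of Lemma 2.* Together, (1) and (2) give $\ell_i(J)>\ell_j(J)$. Hence $\ell_i(y)>\ell_j(y)$ for some $y\in[u,v]$. By Assumption 1, this inequality extends to $[y,1]\supseteq[v,1]$ if $i<j$, and to $[0,y]\supseteq[0,u]$ if $i>j$. □

**LEMMA 3.** *For any intervals $F_1,\dots,F_K$, there is a partition of $[0,1]$ into at most $3K$ intervals, called cells, on each of which $S$ and $a^*$ are constant.*

*Proof of Lemma 3.* If $a^*(x)=j$, every $i<j$ is strictly worse than $j$ at $x$, and hence at all larger contexts. So $a^*$ is nondecreasing, as in Topkis (1978), and changes value at most $K-1$ times. Membership in each $F_i$ changes at most twice. These at most $3K-1$ cuts leave at most $3K$ intervals. □

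*Proof of Theorem 1(a).* Work on $G$ and fix a round $t>K$. The latest update came after $n$ cycles, where $nK<t\le2nK$. Take a cell $I$ for the current active intervals. The action $i$ that round $t$ would play and the optimal action $j$ are both constant on $I$. By Lemma 2, $I\subseteq F_i\cap F_j$. We claim that
$$\sqrt{Z_{n,i}(I)}-\sqrt{Z_{n,j}(I)}\le2\beta.\tag{3}$$

Suppose not. Then $i\neq j$, and $I$ contains contexts at which $i$ or $j$ was offered during the first $n$ cycles. Let $u$ and $v$ be the smallest and largest of them. The interval $[u,v]$ has the same two sums as $I$, and it lay in $F_i\cap F_j$ throughout the update. The update therefore removed $u$ or $v$ from $F_i$, contradicting $I\subseteq F_i$.

By (2) and (3), $\sqrt{\ell_i(I)}-\sqrt{\ell_j(I)}\le4\beta/\sqrt n$. Multiplying by $\sqrt{\ell_i(I)}+\sqrt{\ell_j(I)}\le2\sqrt{\mu(I)}$ gives
$$\ell_i(I)-\ell_j(I)\le8\beta\sqrt{\mu(I)/n}.$$
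Since $x_t$ is independent of the past, $r_t$ is the sum of the left side over the cells. By Cauchy–Schwarz and $n\ge t/(2K)$,
$$r_t\le8\beta\sqrt{3K/n}\le20\beta K/\sqrt t.$$
The final bound also holds for $t\le K$, since $r_t\le1$. Hence $\sum_tr_t\le40\beta K\sqrt T$ on $G$, and
$$\mathbb E[\mathrm{Regret}(T)]\le40\beta K\sqrt T+T\,\mathbb P(G^c)\le41\beta K\sqrt T.$$

Finally, $\mathrm{Regret}(T)-\sum_tr_t$ is a sum of $T$ martingale differences bounded by $1$ in absolute value. By Azuma's inequality, it exceeds $\beta\sqrt T$ with probability at most $e^{-\beta^2/2}\le1/T$. This gives the high-probability bound. □

**Remark.** The proof uses Assumption 1 only through the weaker condition that the *sign* of $\ell_i-\ell_j$ is nondecreasing for $i<j$.

## 5. The Restarting Algorithm

This section is not needed for Theorem 1. It shows that the cells also give a short analysis of GJ's own algorithm, which we read from their Appendices G–J as follows.

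Initially $F_i=[0,1]$ for all $i$, and tied contexts are ordered at random. Fix an absolute constant $C\ge64$ and put $\varepsilon_n=\sqrt{CK^2\log(KT)/n}$. Within an epoch, the learner plays uniformly from $S(x_t)$. After the epoch's $n$-th round, it forms
$$\hat\ell_i(J)=\frac1n\sum_{s\text{ in the epoch}}|S(x_s)|\,L_s(i)\,\mathbf 1\{a_s=i,\ x_s\in J\}.$$
If some closed interval $J\subseteq F_i\cap F_j$ has $\hat\ell_i(J)-\hat\ell_j(J)\ge10\varepsilon_n$, the learner cuts $J$ into two parts whose estimated differences agree to within $5K/n$. It removes from $F_i$ everything to the right of the cut if $i<j$, and everything to the left if $i>j$. A new epoch then starts.

**THEOREM 2.** *In the i.i.d. model under Assumption 1, the algorithm just described has expected regret $O(K^3\sqrt T\log(KT))$. With probability at least $1-1/T$, it has $O(K^2\log T)$ epochs.*

The proof is in Appendix C.

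## Appendix A: Proof of Lemma 1

*Proof of Lemma 1.* First fix $J$, and write $Z=Z(J)$ and $m=\mathbb EZ$. We show that for $\lambda>0$,
$$\mathbb P\big(|\sqrt Z-\sqrt m|>\lambda\big)\le2e^{-\lambda^2}.\tag{4}$$
This is trivial if $m=0$. Otherwise, take $k>0$ and set $\rho=\sqrt{k/m}$. Convexity gives $\rho^y\le1+(\rho-1)y$ on $[0,1]$, so $\mathbb E\rho^Z\le e^{(\rho-1)m}$. Markov's inequality bounds $\mathbb P(Z\ge k)$ when $k>m$, and $\mathbb P(Z\le k)$ when $k<m$, by
$$e^{(\rho-1)m-k\log\rho}\le e^{(\rho-1)m-k(1-1/\rho)}=e^{-(\sqrt k-\sqrt m)^2}.$$
Taking $\sqrt k=\sqrt m\pm\lambda$ proves (4). When $\sqrt m\le\lambda$, the lower tail is empty.

Now let $q_h=\min\{x:\mathbb P(X_1\le x)\ge h/n\}$ for $1\le h<n$. These points and the gaps they leave partition $[0,1]$ into at most $2n-1$ pieces. Each gap has probability at most $1/n$. There are at most $2n^2$ nonempty unions of consecutive pieces. With $\lambda=\sqrt{\log(4n^2/\delta)}$, inequality (4) shows that all of them have deviation at most $\lambda$ with probability at least $1-\delta$.

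For any interval $J$, let $J^-$ be the union of the pieces contained in $J$, and let $J^+$ be the union of the pieces meeting $J$. These differ by at most two gaps, so $\mathbb EZ(J^+)-\mathbb EZ(J^-)\le2$. Thus
$$\sqrt{Z(J)}\le\sqrt{Z(J^+)}\le\sqrt{\mathbb EZ(J^+)}+\lambda\le\sqrt{\mathbb EZ(J)}+\sqrt2+\lambda.$$
The lower bound follows in the same way from $J^-$. □

## Appendix B: Proof of the Lower Bound

*Proof of Theorem 1(b).* Use a single context and mean penalties that do not depend on $x$, so Assumption 1 holds. Action $1$ is free and incurs a penalty of $1/2$ on failure. Its failure indicators $Y_t$ are i.i.d. Bernoulli with mean $1/2\pm\Delta$ in instance $\pm$, where $\Delta=1/(4\sqrt T)$. Every other action costs $1/4$ and never fails. A round has regret $\Delta/2$ if $a_t=1$ in instance $+$, or if $a_t\ne1$ in instance $-$.

Fix the learner's random seed. Even with full feedback, $a_t$ is then a function of $y=(Y_1,\dots,Y_T)$. Let $P_\pm$ be the two laws of $y$. Then
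$$
\begin{aligned}
P_+(a_t=1)+P_-(a_t\ne1)&\ge\sum_y\min\{P_+(y),P_-(y)\}\\
&\ge\frac12\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2=\frac12(1-4\Delta^2)^T\ge\frac38.
\end{aligned}
$$
The second inequality is Cauchy–Schwarz together with $\sum_y\max\{P_+(y),P_-(y)\}\le2$. Sum over $t$ and average over the seed. The two expected regrets add up to at least $3T\Delta/16=3\sqrt T/64$, so one of them is at least $3\sqrt T/128$. □

## Appendix C: Proof of Theorem 2

*Proof of Theorem 2.* Random tie-breaking amounts to replacing each context by its randomized quantile. The original context is a nondecreasing function of that quantile, so Assumption 1 persists and we may take $\mu$ atomless.

Condition on the history at the start of an epoch, and imagine that its sampling rule continues indefinitely. Apply Lemma 1 with $\delta=1/(KT^3)$ and
$$Y_s=|S(x_s)|\,L_s(i)\,\mathbf 1\{a_s=i\}/K.$$
For $J\subseteq F_i$, we have $\hat\ell_i(J)=KZ(J)/n$ and $\ell_i(J)=K\,\mathbb EZ(J)/n$. Also, $|z-z'|\le2\sqrt n\,|\sqrt z-\sqrt{z'}|$ for $z,z'\in[0,n]$. Take a union bound over starting times, sample sizes, and actions. With probability at least $1-1/T$, at all times and for all intervals $J\subseteq F_i$,
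$$|\hat\ell_i(J)-\ell_i(J)|\le\frac{2K}{\sqrt n}\Big(\sqrt2+\sqrt{\log(4KT^5)}\Big)\le\varepsilon_n.$$
Work on this event, whose complement adds at most $1$ to the expected regret.

Suppose an elimination occurs after $n$ rounds of an epoch. Since $5K/n\le\varepsilon_n$, each part of $J$ has estimated difference at least $4.5\varepsilon_n$, and hence true difference at least $2\varepsilon_n$. As in Lemma 2, the retained part shows that no optimal action is removed. The removed part shows that the nonnegative, nonincreasing quantity
$$\Phi=\sum_i\int_{F_i}\big(\ell_i(x)-\ell_{a^*(x)}(x)\big)\,d\mu(x)$$
falls by at least $2\varepsilon_n$.

Now consider any epoch lasting $n\ge2$ rounds, possibly cut short by the horizon. No test triggered after $n-1$ rounds. Shrinking a cell $I$ to the span of its samples, as in the proof of (3), gives
$$\ell_i(I)-\ell_j(I)\le12\varepsilon_{n-1}\le17\varepsilon_n$$
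for each action $i$ active on $I$ and the optimal action $j$. The bound $17\varepsilon_n$ is trivial for $n=1$. By Lemma 3, throughout the epoch,
$$r_t\le51K\varepsilon_n,\qquad\Phi\le51K^2\varepsilon_n.$$

Consider the completed epochs with lengths in $[N,2N)$. The first has $\Phi\le51K^2\varepsilon_N$, and each lowers $\Phi$ by at least $\varepsilon_N$. There are therefore at most $51K^2$ of them. Taking $N=1,2,4,\dots$ shows that the total number of epochs is $M=O(K^2\log T)$. If their lengths are $n_1,\dots,n_M$, then
$$\sum_tr_t\le51K\varepsilon_1\sum_{e=1}^M\sqrt{n_e}\le51K\varepsilon_1\sqrt{MT}=O\big(K^3\sqrt T\log(KT)\big).\qquad\square$$

## References

Agarwal A, Hsu D, Kale S, Langford J, Li L, Schapire RE (2014) Taming the monster: A fast and simple algorithm for contextual bandits. *Proc. ICML*. arXiv:1402.0555.

Bartlett P, Lugosi G (1999) An inequality for uniform deviations of sample averages from their means. *Statist. Probab. Lett.* 44:55–62.

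Beygelzimer A, Langford J, Li L, Reyzin L, Schapire RE (2011) Contextual bandit algorithms with supervised learning guarantees. *Proc. AISTATS*. arXiv:1002.4058.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Dasgupta S, Hsu D, Monteleoni C (2007) A general agnostic active learning algorithm. *Adv. Neural Inform. Processing Systems* 20.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learn. Res.* 7:1079–1105.

Gong EXY, Johnson M (n.d.) How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript, Appendices A–M.

Han Y, Zhou Z, Weissman T (2020) Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Okamoto M (1958) Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10:29–35.

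Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).
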